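# The order at which semidefinite bounds reach the chromatic number of Schrijver and Kneser graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gvozdenović and Laurent derived from Lasserre's hierarchy a sequence of lower bounds $\Psi_r$ converging to the chromatic number, and observed that relaxations of $\Psi_2$ can exceed the fractional chromatic number of Kneser graphs. We study how large the order $r$ must be to recover chromatic numbers known through topology. For $n=2k+d$, the Kneser graph $K(n,k)$ and its Schrijver subgraph $S(n,k)$ both have chromatic number $d+2$. We show that $\Psi_r(S(n,k))=3$ whenever $d\ge1$ and $r\le c_0n/d^2$, where $c_0>0$ is an absolute constant. For fixed $d\ge2$, the least order giving the chromatic number of $S(n,k)$ is $\Theta(N^{1-1/d})$, where $N$ is the number of vertices. For $K(n,k)$, in contrast, order $k(d+1)+1$ suffices. When $d$ is about $n^{1/4}/20$, the two orders are $2^{\Omega(n^{1/4})}$ and $O(n^{5/4})$.

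## 1. Introduction

The theta number and many of its strengthenings are lower bounds for the chromatic number $\chi(G)$ that never exceed the fractional chromatic number $\chi^*(G)$. Gvozdenović and Laurent [9] removed this limitation by applying Lasserre's bounds $\mathrm{las}^{(r)}$ for the stability number [14] to a Cartesian product:
$$\Psi_r(G):=\min\{t\in\mathbb N \mid \mathrm{las}^{(r)}(K_t\square G)=|V(G)|\}.\tag{1.1}$$
These bounds increase with $r$ and eventually equal $\chi(G)$. We call the least $r\ge1$ with $\Psi_r(G)=\chi(G)$ the *rank* of $G$ and denote it by $\mathrm{rk}(G)$.

The natural test cases are graphs for which $\chi^*$ is small and $\chi$ is large for a topological reason. Throughout, $k,d\ge1$ and $n=2k+d$. The *Kneser graph* $K(n,k)$ has the $k$-subsets of $\{1,\dots,n\}$ as vertices, disjoint sets being adjacent. The *Schrijver graph* $S(n,k)$ is induced by the sets containing no two cyclically consecutive elements. Both graphs have chromatic number $d+2$, by theorems of Lovász [15] and Schrijver [18], while $\chi^*\le n/k$.

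In [10], Gvozdenović and Laurent computed relaxations of the low order bounds for Kneser graphs. They obtained the chromatic number in several small cases, but for $K(36,6)$, where $\chi^*=6$ and $\chi=26$, their best bound is $9$. This raises the question of how much of a topological bound the hierarchy can recover, and at which order. We prove three results, in which $c_0>0$ is an absolute constant.

First, on Schrijver graphs the hierarchy stays for a long time at the value given by an odd cycle (Theorem 3.3):
$$\Psi_r(S(n,k))=3\qquad\text{for }1\le r\le c_0n/d^2.\tag{1.2}$$
A similar upper bound holds for every graph with a sufficiently wide coloring (Theorem 3.4).

Second, for $d\ge2$ (Theorem 4.1),
$$c_0\Big(\frac{n}{(10d)^4}\Big)^{d-1}\le \mathrm{rk}(S(n,k))\le 10d\,n^{d-1}.\tag{1.3}$$
The number of vertices of $S(n,k)$ is $N=\frac nk\binom{k+d-1}{d}$. So the rank is $\Theta(N^{1-1/d})$ for fixed $d$, and it is $N^{1-o(1)}$ when $d\to\infty$ with $d=n^{o(1)}$.

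Third, Kneser graphs behave differently (Theorem 5.1):
$$\mathrm{rk}(K(n,k))\le k(d+1)+1.\tag{1.4}$$
Thus the vertices of $K(n,k)$ outside $S(n,k)$ do not affect the chromatic number, but they can lower the rank from $2^{\Omega(n^{1/4})}$ to a polynomial in $n$.

| Graph | Least $r$ with $\Psi_r\ge4$ | Least $r$ with $\Psi_r=\chi$ |
|---|---|---|
| $S(n,k)$ | $\Theta(n)$ | $\Theta(n^{d-1})$ |
| $K(n,k)$ | $O(n)$ | $O(n)$ |

Table 1: Orders of the hierarchy for fixed $d\ge2$ and $n\to\infty$

Earlier lower bounds on the order needed for coloring concern graphs produced by hardness reductions [21] or random graphs [13]. The Frankl–Rödl graphs, which are the classical examples with $\Psi_1$ bounded and $\chi$ unbounded, are detected at constant order [12]. Coloring a 3-colorable graph with any fixed number of colors has recently been shown to be NP-hard [17]. Reductions of this kind can be expected to give gaps for the hierarchy, so we do not claim the mere existence of a gap between 3 and a large constant as new. The content of (1.2) is that this gap occurs on the standard graphs of topological combinatorics, with explicit parameters and an elementary proof.

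Our lower bounds use Grigoriev's functional for parity equations [8]. The idea of encoding a parity argument in the Borsuk–Ulam theorem comes from the PPA-completeness of Tucker's lemma [2]. Haviv [11] proved PPA-completeness of the search problem attached to Schrijver's theorem. These results concern polynomial time reductions and do not give (1.2) or the exponent in (1.3). On the side of upper bounds, short propositional proofs of Lovász's theorem were given in [3] for fixed $k$. Our proof of (1.4) follows the outline of Bárány's proof [5], with the antipodal map replaced by a circle action. Circle actions also occur in Schultz's work on spaces of circuits [19].

**Contents of the paper.** Section 2 recalls the hierarchy and gives criteria for bounding it in both directions. In Section 3 we prove (1.2), and in Section 4 we prove (1.3). Section 5 treats Kneser graphs and, more generally, Dol'nikov's bound.

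**Notation.** We set $[m]:=\{1,\dots,m\}$ and $G_t:=K_t\square G$. For $G=(V,E)$, the nodes of $G_t$ are the pairs $vj$ with $v\in V$, $j\in[t]$. Its edges join $vj$ to $vj'$ for $j\ne j'$, and $uj$ to $vj$ for $uv\in E$. A *coloring* of $S\subseteq V$ means a proper coloring of the induced subgraph. We write $\partial S$ for the set of edges with exactly one end in $S$, and $M\succeq0$ if $M$ is positive semidefinite.

## 2. Graph parameters

### 2.1. The bounds $\Psi_r$

Let $y$ be indexed by the subsets of $V(G_t)$ of size at most $2r$, and let $M_r(y):=(y_{I\cup J})_{|I|,|J|\le r}$. Then
$$\mathrm{las}^{(r)}(G_t):=\max\sum_{u\in V(G_t)}y_u\quad\text{s.t.}\quad M_r(y)\succeq0,\ \ y_\emptyset=1,\ \ y_{uu'}=0\ \ (uu'\in E(G_t)).\tag{2.1}$$
We identify $y$ with the linear functional $L$ given by $L(x^I)=y_I$, on polynomials of degree at most $2r$ in variables satisfying $x_u^2=x_u$. Put $e_v:=1-\sum_jx_{vj}$. Then
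$$e_v^2=e_v+2\sum_{j<j'}x_{vj}x_{vj'},\tag{2.2}$$
so $L(e_v)=L(e_v^2)\ge0$ for feasible $L$. An unused color can always be added. Hence $\Psi_r(G)\le t$ if and only if some feasible $L$ satisfies $L(e_v)=0$ for all $v$. In particular, $\Psi_r$ does not increase on passing to a subgraph. The bound $\Psi_1(G)$ is the theta number of the complement of $G$, rounded up [9], so $\Psi_r(G)\ge3$ when $G$ is not bipartite.

The next two lemmas are standard, and we include their short proofs.

**Lemma 2.1.** *Suppose $\Psi_r(G)\le t$. Then one can assign real numbers $\mu(c)$ to the $t$-colorings $c$ of the sets $S\subseteq V$ with $|S|\le2r$ so that:*

1. *the empty coloring has value $1$;*
2. *for $S\subseteq S'$ with $|S'|\le 2r$, the value of a coloring of $S$ is the sum of the values of its extensions to $S'$;*
3. *$\mu(c)\ge0$ when $|S|\le r$.*

*Proof.* Take $L$ as above. If $p,q$ have degree at most $r$ and $L(p^2)=0$, then $L(pq)=0$.

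Let $p=x_ux_{u'}$ for an edge $uu'$ of $G_t$. We claim that $L(px^I)=0$ for $|I|\le2r-2$. For $r=1$ this is a constraint. For $r\ge2$, we first get $L((px^I)^2)=L(px^I)=0$ for $|I|\le r-2$. Then $L(px^Ix^J)=0$ for $|J|\le r$, as claimed.

Similarly, $L(e_v^2)=0$ gives $L(e_vx^I)=0$ for $|I|\le r-1$. By (2.2) and the claim, $L((e_vx^I)^2)=0$ for these $I$. Hence $L(e_vx^I)=0$ for all $|I|\le2r-1$.

Now set $\mu(c):=L(\prod_{v\in S}x_{v\,c(v)})$. This expression vanishes on improper assignments, so the identities for $e_v$ give property 2. Property 3 holds because a monomial equals its square. ∎

**Lemma 2.2.** *Suppose $\varphi:V\to\mathbb Z$ takes each value at most $a$ times and $|\varphi(u)-\varphi(v)|\le b$ for all $uv\in E$. Then $\mathrm{rk}(G)\le a(b+1)$.*

*Proof.* Let $r=a(b+1)$ and $t=\Psi_r(G)$. The sets $V_i:=\varphi^{-1}([i,i+b])$ have size at most $r$. If a coloring of $V_i$ has positive $\mu$-value, so does its restriction to $V_i\cap V_{i+1}$, and so does some extension of that restriction to $V_{i+1}$. Starting from an empty $V_i$, we obtain compatible colorings of all the $V_i$. Every edge lies in some $V_i$, so $\chi(G)\le t$. ∎

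### 2.2. Feasible solutions from parity equations

Fix $\eta\in(0,1]$ and, for each $m\ge5$, a 4-regular graph $\Gamma_m$ on $[m]$ with $|\partial S|\ge\eta|S|$ whenever $|S|\le m/2$. Such graphs exist [6]. Attach a variable $\tau_e\in\{\pm1\}$ to every edge of $\Gamma_m$. For $b\in\{\pm1\}^m$, consider the equations
$$\prod_{e\ni a}\tau_e=b_a\qquad(a\in[m]).\tag{2.3}$$
They have no common solution when $\prod_ab_a=-1$. The degree of a function of $\tau$ is the degree of its multilinear representation.

**Lemma 2.3** (Grigoriev [8]). *Let $D=\eta m/4$. For every $b$ there is a linear functional $\mathcal E$ on functions of degree at most $D$ such that $\mathcal E(1)=1$, $\mathcal E(p^2)\ge0$ for $\deg p\le D/2$, and $\mathcal E(p\,\tau^{\partial\{a\}})=b_a\mathcal E(p)$ for $a\in[m]$ and $\deg p\le D-4$.*

*Proof.* Let $F$ be a set of at most $D$ edges. If $F$ is a cut, its smaller side $S$ has $|S|\le m/4$, and we put $\mathcal E(\tau^F):=b^S=\prod_{a\in S}b_a$. Otherwise put $\mathcal E(\tau^F):=0$. The last property follows because $|S\triangle\{a\}|\le m/2$.

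Call two edge sets of size at most $D/2$ equivalent if their symmetric difference is a cut. The matrix $(\mathcal E(\tau^{F\triangle F'}))$ is block-diagonal with respect to the equivalence classes. In the class of $F_0$, write $F=F_0\triangle\partial S_F$ with $|S_F|\le m/4$. Since $|S_F\triangle S_{F'}|\le m/2$, the $(F,F')$ entry is $b^{S_F}b^{S_{F'}}$. So every block is positive semidefinite. ∎

A *$w$-local rule with $t$ colors* for $G$ assigns to each vertex $v$ a function $c_v(\tau)\in[t]$ such that:

- each $c_v$ depends on at most $w$ variables;
- for each $uv\in E$, some set of at most $w$ of the equations (2.3) implies $c_u(\tau)\ne c_v(\tau)$.

Set $\gamma:=\eta/24$ and $c_0:=\gamma/160$.

**Lemma 2.4.** *If $G$ has a $w$-local rule with $t$ colors over $\Gamma_m$, then $\Psi_r(G)\le t$ for $1\le r\le\gamma m/w$.*

*Proof.* Here $6rw\le D$. Let $p_{vj}$ be the indicator function of $c_v(\tau)=j$, and put $y_I:=\mathcal E(\prod_{u\in I}p_u)$. Each $p_{vj}$ is idempotent and has degree at most $w$, so $M_r(y)\succeq0$. Moreover $\sum_jp_{vj}=1$, and $p_{vj}p_{vj'}=0$ for $j\ne j'$.

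For $uv\in E$, let $P$ be the product of the functions $(1+b_a\tau^{\partial\{a\}})/2$ over the equations attached to $uv$. Then $p_{uj}p_{vj}P=0$ identically. Removing the factors of $P$ one at a time by Lemma 2.3 gives $\mathcal E(p_{uj}p_{vj})=0$. Thus $y$ is feasible for (2.1), with value $|V|$. ∎

## 3. Graphs on which the bound stays at three

### 3.1. A criterion

We call a coordinate of a point of $[-1,1]^m$ *fractional* if it lies in $(-1,1)$.

**Proposition 3.1.** *Let $m\ge5$, $f\ge1$ and $s:V\to[-1,1]^m$. Suppose each $s(v)$ has at most $f$ fractional coordinates, and*
$$\|s(u)+s(v)\|_1\le1/6\qquad(uv\in E).$$
*Then $\Psi_r(G)\le3$ for $1\le r\le\gamma m/(4f)$.*

*Proof.* Use (2.3) with $b_1=-1$ and $b_a=1$ for $a>1$. For $s\in[-1,1]^m$ and $\sigma\in\{\pm1\}^m$, define a point of the unit circle by
$$F_\tau(s,\sigma):=\sigma_1\exp\Big(\frac{i\pi}2\sum_{aa'\in E(\Gamma_m):\ \tau_{aa'}=-1}(s_as_{a'}-\sigma_a\sigma_{a'})\Big).\tag{3.1}$$
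It has the following properties.

(a) $F_\tau(-s,-\sigma)=-F_\tau(s,\sigma)$.

(b) Changing the sign of $\sigma_a$ multiplies $F_\tau$ by $b_a\prod_{e\ni a}\tau_e$. This factor is $1$ if the equation at $a$ holds.

(c) Replacing $s$ by $s'$ rotates $F_\tau$ through an angle of at most $2\pi\|s-s'\|_1$, since $\Gamma_m$ is 4-regular.

For each $v$, fix a sign vector $\sigma(v)$ agreeing with $s(v)$ on its nonfractional coordinates. Divide the circle into three half-open arcs of length $2\pi/3$, and let $c_v(\tau)$ be the arc containing $F_\tau(s(v),\sigma(v))$. Only edges at fractional coordinates contribute to (3.1), so $c_v$ depends on at most $4f$ variables.

Let $uv\in E$. The vectors $\sigma(u)$ and $-\sigma(v)$ can differ only where $s(u)$ or $s(v)$ is fractional. Assume the equations at these at most $2f$ coordinates. By (b), $F_\tau(s(u),\sigma(u))=F_\tau(s(u),-\sigma(v))$. By (c) and (a), this point is within angle $\pi/3$ of $-F_\tau(s(v),\sigma(v))$. The points assigned to $u$ and $v$ are therefore at angular distance at least $2\pi/3$, and they lie in different arcs. So the rule is $4f$-local, and Lemma 2.4 applies. ∎

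### 3.2. Schrijver graphs

We use the customary alternating signs. For a vertex $A$ of $S(n,k)$, define $\xi^A\in\{\pm1\}^n$ by $\xi^A_i=(-1)^i$ for $i\in A$ and $\xi^A_i=-(-1)^i$ for $i\notin A$.

**Lemma 3.2.** *The sequence $\xi^A$ has at most $d$ sign changes. If $A$ and $B$ are adjacent, then $\|\xi^A+\xi^B\|_1=2d$.*

*Proof.* A sign change between $i$ and $i+1$ occurs exactly when neither belongs to $A$. There are $n-2k$ cyclically consecutive pairs avoiding $A$. For disjoint $A,B$, the sum $\xi^A+\xi^B$ vanishes on $A\cup B$ and equals $\pm2$ at the other $d$ positions. ∎

**Theorem 3.3.** *For $d\ge1$ and $1\le r\le c_0n/d^2$, we have $\Psi_r(S(n,k))=3$.*

*Proof.* The hypothesis implies that $m:=\lfloor n/(12d)\rfloor$ is at least $\max\{5,n/(24d)\}$. Take $m$ disjoint intervals of length $12d$ in $[n]$, and let $s_a(A)$ be the average of $\xi^A$ over the $a$th interval. By Lemma 3.2, Proposition 3.1 applies with $f=d$. Since $c_0n/d^2\le\gamma m/(4d)$, we get $\Psi_r\le3$. Equality holds because $S(n,k)$ is not bipartite. ∎

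For example, fix a positive integer $a$ and take $k=d^{2a+3}$ with $d$ large. Then $\log N=\Theta(d\log d)$. These graphs have chromatic number $\Omega(\log N/\log\log N)$, while $\Psi_r=3$ for all $r\le(\log N)^a$.

### 3.3. Wide colorings

Following [20], a coloring is *$W$-wide* if no walk of length $2W-1$ joins two vertices of the same color. Shorter odd walks between such vertices are then excluded as well.

**Theorem 3.4.** *If $G$ has a $W$-wide coloring with $q$ colors, then $\Psi_r(G)\le3$ for $1\le r\le c_0W/q^2$.*

*Proof.* If $v$ is at distance $j<W$ from the $i$th color class, put $p_i(v):=(-1)^j(W-j)$. Otherwise put $p_i(v):=0$. Adjacent vertices cannot have the same distance $j<W$ from a class. Hence $|p_i(u)+p_i(v)|\le1$ for $uv\in E$.

Let $\ell=12q$ and $m=\lfloor W/\ell\rfloor\ge\max\{5,W/(24q)\}$. For $a\in[m]$, let $\rho_a$ be the odd function equal to $0$ on $[0,(a-1)\ell]$, equal to $1$ on $[a\ell,\infty)$, and linear in between. Then $\sum_a|\rho_a(x)-\rho_a(x')|\le|x-x'|/\ell$.

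Define $\phi:[-1,1]^q\to[-1,1]$ recursively by
$$\phi(z_1,\dots,z_q):=z_1+(1-|z_1|)\,\phi(z_2,\dots,z_q),$$
with value $0$ on the empty sequence. This function is odd and 2-Lipschitz for the $\ell_1$ norm. On a nonzero vector in $\{0,\pm1\}^q$ it returns the first nonzero entry.

Set $s_a(v):=\phi(\rho_a(p_1(v)),\dots,\rho_a(p_q(v)))$. The argument belonging to the color of $v$ equals $1$. For each $i$, at most one $a$ has $\rho_a(p_i(v))\notin\{0,\pm1\}$. So $s(v)$ has at most $q$ fractional coordinates. Also $\|s(u)+s(v)\|_1\le2q/\ell=1/6$ on edges. Proposition 3.1 completes the proof. ∎

Wrochna [22] proved that, for every graph $H$ and every $W$, the inverse power $\Omega_{2W-1}(H)$ has a box complex $\mathbb Z_2$-homotopy equivalent to that of $H$. This graph has a $W$-wide coloring with $\chi(H)$ colors. Thus, for every $r$, every $\mathbb Z_2$-homotopy type of box complex occurs for a graph with $\Psi_r\le3$.

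## 4. The rank of Schrijver graphs

**Theorem 4.1.** *For $d\ge2$,*
$$c_0\Big(\frac{n}{(10d)^4}\Big)^{d-1}\le\mathrm{rk}(S(n,k))\le10d\,n^{d-1}.$$

For the lower bound, we express (2.3) as a conservation law for signs moving on a grid of dimension $d-1$. We then turn this law into a map to $\mathbb R^d$, and the map into a local rule with $d+1$ colors.

### 4.1. Moving signs on a grid

Let $Q\ge1$ be an integer and $T:=6dQ$. Let $\Lambda:=\{-Q,\dots,Q\}^{d-1}$, regarded as a grid graph, and assume $|\Lambda|\ge15$. Let $m$ be the largest odd integer with $3m\le|\Lambda|$, so that $m\ge\max\{5,|\Lambda|/5\}$. We use (2.3) with all $b_a=-1$.

We need a routing result of Alon, Chung and Graham [4]. Let $\mathrm{rt}(H)$ be the number of steps needed to realize every permutation of $V(H)$, where a step exchanges the contents along the edges of a matching. A path on $p$ nodes has $\mathrm{rt}\le p$, and $\mathrm{rt}(H\square H')\le2\,\mathrm{rt}(H)+\mathrm{rt}(H')$. Hence
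$$\mathrm{rt}(\Lambda)\le(2d-3)(2Q+1)\le T-3.\tag{4.1}$$

Given matchings $\Pi_1,\dots,\Pi_T$ of $\Lambda$ and maps $\kappa_0,\dots,\kappa_T:\Lambda\to\{\pm1\}$, we say that *conservation holds at $(p,j)$* in either of these cases:

- $p$ is unmatched in $\Pi_j$ and $\kappa_j(p)=\kappa_{j-1}(p)$;
- $pp'\in\Pi_j$ and $\kappa_j(p)+\kappa_j(p')=\kappa_{j-1}(p)+\kappa_{j-1}(p')$.

The next lemma encodes the fact that an odd number of signs cannot be rearranged into their negatives. A similar count underlies the even coloring formulas of [16].

**Lemma 4.2.** *There are matchings $\Pi_j$ independent of $\tau$, and maps $\kappa_j$ depending on $\tau$, such that:*

1. *$\kappa_T(p)=-\kappa_0(-p)$ for all $p$ and all $\tau$;*
2. *each $\kappa_j(p)$ depends on at most four variables;*
3. *for each $(p,j)$, a single equation of (2.3) implies conservation at $(p,j)$.*

*Proof.* Orient $\Gamma_m$ along an Euler tour. For $a\in[m]$, let $e,e'$ be the outgoing edges and $f,f'$ the incoming edges. Put $z_a:=-1$ if $\tau_e+\tau_{e'}+\tau_f+\tau_{f'}>0$, and $z_a:=1$ otherwise. If the equation at $a$ holds, this sum is $\pm2$ and equals $-2z_a$. The triples
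$$(\tau_e,\tau_{e'},z_a)\quad\text{and}\quad(-\tau_f,-\tau_{f'},-z_a)\tag{4.2}$$
then have the same sum, so they are rearrangements of each other.

Choose $m$ disjoint triples of consecutive nodes on a Hamiltonian path of $\Lambda$. On the $a$th of them, let $\kappa_0$ and $\kappa_3$ be the two triples in (4.2). The number of remaining nodes is even. In $\kappa_0,\dots,\kappa_3$, give half of them the constant value $1$ and half the value $-1$.

Let $\Pi_1=\Pi_3$ match the first two nodes of every triple, and let $\Pi_2$ match the last two. Every permutation of a triple is obtained by performing or omitting these three exchanges. So we can choose $\kappa_1,\kappa_2$ on the $a$th triple, as functions of the four variables at $a$, such that the equation at $a$ implies conservation there.

As lists of functions of $\tau$, both $\kappa_3$ and $p\mapsto-\kappa_0(-p)$ consist of all the $-\tau_e$, all the $-z_a$, and equally many constants $1$ and $-1$. They therefore differ by a permutation independent of $\tau$. By (4.1), it can be realized in the remaining $T-3$ steps, during which conservation holds identically. ∎

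### 4.2. A map to $\mathbb R^d$

In this subsection, distances and Lipschitz constants refer to $\ell_1$ norms.

**Lemma 4.3.** *For each $\tau$ there is an 11-Lipschitz map $H_\tau:\mathbb R^{d-1}\times\mathbb R\to\mathbb R^d$ such that:*

1. *$H_\tau(-x,\theta+T)=-H_\tau(x,\theta)$;*
2. *$H_\tau(x,\theta)$ is independent of $\theta$ when $\|x\|_\infty\ge Q+1$;*
3. *for each fixed $(x,\theta)$, the value $H_\tau(x,\theta)$ depends on at most 32 variables, and a single equation of (2.3) implies $\|H_\tau(x,\theta)\|_1\ge1/10$.*

*Proof.* Put $\varepsilon_j(p):=(-1)^{p_1+\dots+p_{d-1}}\kappa_j(p)$, and define $\varepsilon_\theta(p)$ for $\theta\in[0,T]$ by linear interpolation. Say that $pp'\in\Pi_j$ *flips* if
$$\varepsilon_{j-1}(p)=\varepsilon_{j-1}(p')=-\varepsilon_j(p)=-\varepsilon_j(p').$$
If conservation holds at $(p,j)$, then either $\varepsilon_j(p)=\varepsilon_{j-1}(p)$ or $p$ lies on an edge of $\Pi_j$ that flips.

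Let $\zeta(u):=\sin\pi u$ for $|u|\le Q+\frac12$, extended continuously by constants to $\mathbb R$. Write $\mathbf e_i$ for the unit vectors. For a grid edge $e$, viewed as a segment, put $\beta_e(x):=\max\{0,1-2\,\mathrm{dist}(x,e)\}$. For $\theta\in[j-1,j]$, define $H_\tau:=(g,h)$ by
$$g(x,\theta):=\sum_i\zeta(x_i)\mathbf e_i-2|\sin\pi\theta|\sum_{\substack{e=[p,\,p+\mathbf e_i]\in\Pi_j\\ e\text{ flips}}}(-1)^{p_i}\beta_e(x)\,\mathbf e_i,$$
$$h(x,\theta):=\sum_{p\in\Lambda}\max\{0,1-\|x-p\|_1\}\,\varepsilon_\theta(p).$$
The definitions agree at integer $\theta$. By Lemma 4.2, $H_\tau(-x,T)=-H_\tau(x,0)$, so property 1 defines a continuous extension to all $\theta$. If $\|x\|_\infty\ge Q+1$, only the first sum in $g$ remains. This gives property 2.

Distinct segments of a matching are at distance at least $1$, so at most one $\beta_e(x)$ with $e\in\Pi_j$ is positive. At most two grid points have distance less than $1$ from $x$, since any two such points are adjacent. Consequently:

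- $g$ has Lipschitz constant at most $\pi+4$ in $x$ and $2\pi$ in $\theta$;
- $h$ has Lipschitz constant at most $2$ in $x$ and $4$ in $\theta$;
- $H_\tau(x,\theta)$ involves $\varepsilon_{j-1}$ and $\varepsilon_j$ at no more than four grid points.

So $H_\tau$ is 11-Lipschitz, and each of its values depends on at most 32 variables.

It remains to bound the norm from below. By property 1 we may take $\theta\in[j-1,j]\subseteq[0,T]$. Assume conservation at $(p^*,j)$, where $p^*$ is a point of $\Lambda$ nearest to $x$. Suppose $\|g(x,\theta)\|_1<1/10$. We show that $|h(x,\theta)|\ge1/10$.

*Case 1: $\beta_e(x)=0$ for every edge $e\in\Pi_j$ that flips.* Since $|\sin\pi u|\ge2|u|$ for $|u|\le\frac12$, we have $\|x-p^*\|_1\le1/20$. So $p^*$ lies on no edge that flips, and $h(p^*,\theta)=\varepsilon_\theta(p^*)=\pm1$. Hence $|h(x,\theta)|\ge9/10$.

*Case 2: $\beta_e(x)>0$ for an edge $e=[p,p+\mathbf e_i]$ that flips.* Put $u:=x_i-p_i\in(-\frac12,\frac32)$. For $l\ne i$ we have $|g_l|\ge2|x_l-p_l|$. Also
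$$(-1)^{p_i}g_i=\sin\pi u-2|\sin\pi\theta|\,\beta_e(x).\tag{4.3}$$
For $u\notin[0,1]$ both terms on the right are nonpositive, so $|g_i|\ge2\,\mathrm{dist}(u,[0,1])$ in all cases. It follows that $\mathrm{dist}(x,e)\le1/20$ and $\beta_e(x)\ge9/10$.

Now (4.3) gives $|\sin\pi\theta|\le11/18$, so $\theta$ is within $1/4$ of an integer. On the segment $e$, the function $h(\cdot,\theta)$ has the constant value $\varepsilon_\theta(p)$, of absolute value at least $1/2$. Hence $|h(x,\theta)|\ge2/5$. ∎

### 4.3. Proof of Theorem 4.1

We first give a quantitative form of the usual moment curve argument.

**Lemma 4.4.** *There is a map $v:V(S(n,k))\to\mathbb R^{d+1}$ with $\|v(A)\|_\infty\ge1$ for all $A$, and $\|v(A)+v(B)\|_\infty\le4d(d+1)/n$ for adjacent $A,B$.*

*Proof.* Let $X_A$ be the step function on $(0,2\pi)$ taking the values $\xi^A_1,\dots,\xi^A_n$ on $n$ equal intervals. Let $\phi_0,\dots,\phi_d$ be the functions $\cos\omega t$ and $\sin\omega t$ for the positive $\omega\in\{d/2,d/2-1,\dots\}$, together with $1$ if $d$ is even. They are orthogonal on $(0,2\pi)$ and satisfy $|\phi_i|\le1$ and $\int\phi_i^2\ge\pi$. Set
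$$v_i(A):=\frac{d+1}{\pi}\int_0^{2\pi}X_A\phi_i .$$
The bound for adjacent vertices follows from Lemma 3.2.

Let $t_1,\dots,t_d$ be the points where $X_A$ changes sign, padded with zeros if there are fewer than $d$. For a suitable choice of sign, $\phi(t):=\pm\prod_j\sin((t-t_j)/2)$ satisfies $X_A\phi=|\phi|$. We can write $\phi=\sum_ia_i\phi_i$, and orthogonality gives $|a_i|\le\frac1\pi\int|\phi|$. Therefore
$$\int|\phi|=\sum_ia_i\int X_A\phi_i\le\|v(A)\|_\infty\int|\phi|.\qquad∎$$

*The lower bound.* Take $Q:=\lfloor n/(10d)^4\rfloor$, so that $(2Q+1)^{d-1}\ge(n/(10d)^4)^{d-1}$. If $(2Q+1)^{d-1}<15$, the bound is trivial. Otherwise the preceding lemmas apply.

Write $v(A)=(u_A,z_A)\in\mathbb R^{d-1}\times\mathbb C$, and put
$$Y_\tau(A):=H_\tau\big(2(Q+1)u_A,\ T\arg(z_A)/\pi\big),$$
with $\arg0:=0$. This is well defined because $H_\tau$ has period $2T$ in $\theta$.

Let $A,B$ be adjacent and $\delta:=9d^2/n\le\frac12$. Then $\|u_A+u_B\|_\infty\le\delta$ and $|z_A+z_B|\le\delta$. If $\|u_A\|_\infty\ge1$, the second argument of $H_\tau$ is irrelevant for both $A$ and $B$. Otherwise $|z_A|\ge1$, and the angle between $z_A$ and $-z_B$ is at most $\pi\delta/2$. In both cases Lemma 4.3 gives
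$$\|Y_\tau(A)+Y_\tau(B)\|_1\le11(4dQ\delta+3dQ\delta)<\frac1{14d}.\tag{4.4}$$

On $\mathbb R^d$, consider the linear forms $\lambda_j(y):=y_j$ for $j\in[d]$ and $\lambda_{d+1}(y):=-\sum_jy_j$. They satisfy
$$|\lambda_j(y)|\le\|y\|_1\le(2d+1)\max_l\lambda_l(y).$$
Let $c_A(\tau)$ be the least $j$ maximizing $\lambda_j(Y_\tau(A))$.

By Lemma 4.3, two equations of (2.3) ensure that $Y_\tau(A)$ and $Y_\tau(B)$ both have norm at least $1/10$. If $A$ and $B$ then received the same color $j$, we would have $\lambda_j(Y_\tau(A)+Y_\tau(B))\ge1/(10d+5)$, contradicting (4.4). So this is a 32-local rule with $d+1$ colors. Since $\chi(S(n,k))=d+2$, Lemma 2.4 gives
$$\mathrm{rk}(S(n,k))>\gamma m/32\ge c_0|\Lambda|.$$

*The upper bound.* Put $\varphi(A):=|\sum_i\xi^A_i|$. By Lemma 3.2, it changes by at most $2d$ along an edge. The vector $\xi^A$ is determined by its first entry, its first $d-1$ sign changes (all of them, if there are fewer), and its sum. Indeed, the sum determines whether and where a last sign change occurs. Hence $\varphi$ takes each value at most $4n^{d-1}$ times. Lemma 2.2 bounds the rank by $4(2d+1)n^{d-1}\le10d\,n^{d-1}$. ∎

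For $d\ge2$, the graph $S(n,k)$ contains $S(2k+2,k)$. So $\Psi_r(S(n,k))\ge4$ for $r\ge20n$, and the range in Theorem 3.3 is optimal up to a factor depending on $d$.

## 5. Bounds for Kneser graphs

Let $\mathcal F$ be a family of nonempty subsets of $[n]$, and let $K(\mathcal F)$ be the graph on $\mathcal F$ in which disjoint sets are adjacent. The *colorability defect* $\mathrm{cd}(\mathcal F)$ is the least number of elements of $[n]$ whose removal allows the rest to be split into two parts, neither containing a member of $\mathcal F$. Dol'nikov [7] proved that $\chi(K(\mathcal F))\ge\mathrm{cd}(\mathcal F)$.

**Theorem 5.1.** *Let $\delta=\mathrm{cd}(\mathcal F)$, and let $t,h$ be positive integers with $2h(\delta-t)>n-\delta$. Then $\Psi_{th+1}(K(\mathcal F))>t$. In particular, $\mathrm{rk}(K(n,k))\le k(d+1)+1$.*

The last assertion is the case $\delta=d+2$, $t=d+1$, $h=k$. Set $D:=th$ and $\alpha:=\pi/(2h+1)$. Let $\mathbb S$ be the unit sphere of $\mathbb C^{D+1}$, with the circle action $z\mapsto e^{i\theta}z$.

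### 5.1. A covering of the orbits

The following lemma takes the place of Gale's lemma in [5].

**Lemma 5.2.** *Under the hypotheses of Theorem 5.1, there are open sets $U_A\subseteq\mathbb S$ $(A\in\mathcal F)$ such that:*

1. *every orbit meets some $U_A$;*
2. *if $z\in U_A$ and $-e^{i\theta}z\in U_B$ with $|\theta|\le\alpha$, then $A\cap B=\emptyset$.*

*Proof.* Choose complex linear forms $\ell_{a,j}$ ($a\in[n]$, $0\le j\le D$), any $D+1$ of which are linearly independent. By compactness, there is $\epsilon>0$ such that at each point of $\mathbb S$ at most $D$ of them have modulus less than $\epsilon$. Define continuous odd functions
$$f_a(z):=\mathrm{Re}\sum_{j=0}^D\ell_{a,j}(z)^{2j+1}\prod_{l<j}\max\{0,\epsilon-|\ell_{a,l}(z)|\}.$$
Fix $z$, and let $D_a$ be the least $j$ with $|\ell_{a,j}(z)|\ge\epsilon$. Then $\sum_aD_a\le D$, and $\theta\mapsto f_a(e^{i\theta}z)$ is a trigonometric polynomial of degree exactly $2D_a+1$. So the functions $f_a$ have at most $4D+2n$ zeros in total on the orbit of $z$.

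Let $U_A$ consist of the points $z$ with $f_a(e^{i\theta}z)>0$ for all $a\in A$ and all $|\theta|\le\alpha/2$. On any orbit, the average number of zeros in a closed arc of length $\alpha$ is at most $(2D+n)/(2h+1)$, which is less than $\delta$ by hypothesis. Choose an arc with fewer than $\delta$ zeros. Remove the elements $a$ for which $f_a$ vanishes on it, and split the others according to the sign of $f_a$. One part contains some $A\in\mathcal F$. So the midpoint of the arc, or its negative, belongs to $U_A$.

For property 2, at the point $e^{i\theta/2}z$ the functions $f_a$ are positive for $a\in A$ and negative for $a\in B$. ∎

We also use the following result of Adams, Bush and Frick.

**Lemma 5.3** ([1, Theorem 5]). *Let $\zeta_1,\dots,\zeta_p$, $p\ge1$, lie on the unit circle. Suppose that positive weights $\rho_\nu$ satisfy $\sum_\nu\rho_\nu\zeta_\nu^{\,l}=0$ for $l=1,3,\dots,2h-1$. Then two of the points have angular distance at least $\pi-\alpha$.*

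### 5.2. Proof of Theorem 5.1

Suppose $\Psi_{D+1}(K(\mathcal F))\le t$, and take $\mu$ from Lemma 2.1.

The orbit space $\mathbb{CP}^D$ is a compact manifold of dimension $2D$. By Lemma 5.2, it is covered by the domains of smooth local sections, each taking its values in one $U_A$. Refine this cover to a finite one in which every point lies in at most $2D+1$ sets. Pulling back to $\mathbb S$, we obtain invariant open sets $O_\nu$, members $A_\nu\in\mathcal F$, and smooth maps $\zeta_\nu$ from $O_\nu$ to the unit circle with
$$\zeta_\nu(e^{i\theta}z)=e^{i\theta}\zeta_\nu(z),\qquad z/\zeta_\nu(z)\in U_{A_\nu}.$$
Let $(\rho_\nu)$ be a smooth invariant partition of unity with $\mathrm{supp}\,\rho_\nu\subseteq O_\nu$.

For $z\in\mathbb S$, put $S(z):=\{A_\nu\mid z\in\mathrm{supp}\,\rho_\nu\}$, a set of at most $2D+1$ vertices. Let $N(z)$ be the complement of the union of the supports that do not contain $z$. This is an invariant open neighborhood of $z$. For $z'\in N(z)$ we have $S(z')\subseteq S(z)$ and $N(z')\subseteq N(z)$.

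Given a $t$-coloring $c$ of $S(z)$, define $\Phi^c:N(z)\to\mathbb C^{D}$ by
$$\Phi^c_{j,l}:=\sum_{\nu:\ A_\nu\in S(z),\ c(A_\nu)=j}\rho_\nu\zeta_\nu^{\,l}\qquad(j\in[t],\ l=1,3,\dots,2h-1).$$
This map has no zero. At a zero, Lemma 5.3 would apply to any color carrying positive weight. Property 2 of Lemma 5.2 would then give two disjoint sets of that color.

Let $X$ be the vector field generating the action on $\mathbb S$. Let $\lambda:=\sum_j\mathrm{Im}(\bar z_j\,\mathrm dz_j)$ be the standard contact form, and $\omega:=\mathrm d\lambda$. Let $\lambda_c$ be the pullback under $\Phi^c/\|\Phi^c\|_2$ of the form $\sum_{j,l}l^{-1}\mathrm{Im}(\bar u_{j,l}\,\mathrm du_{j,l})$ on the unit sphere of $\mathbb C^D$.

The action multiplies $\Phi^c_{j,l}$ by $e^{il\theta}$. So both $\lambda$ and $\lambda_c$ are invariant and take the value $1$ on $X$. By Cartan's formula, contraction with $X$ annihilates $\omega$ and $\mathrm d\lambda_c$. Moreover $(\mathrm d\lambda_c)^D=0$, since this $2D$-form is pulled back from a manifold of dimension $2D-1$. Therefore
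$$\Theta_c:=(\lambda-\lambda_c)\wedge\sum_{j=0}^{D-1}\omega^j\wedge(\mathrm d\lambda_c)^{D-1-j}$$
satisfies $\iota_X\Theta_c=0$ and $\mathrm d\Theta_c=\omega^D$ on $N(z)$.

On $N(z)$, put $\Theta^z:=\sum_c\mu(c)\Theta_c$, summing over the $t$-colorings of $S(z)$. The coefficients sum to $1$, so $\mathrm d\Theta^z=\omega^D$. If $z'\in N(z)$, the restriction of $\Theta_c$ to $N(z')$ depends only on the restriction of $c$ to $S(z')$. By Lemma 2.1, $\Theta^z=\Theta^{z'}$ on $N(z')$.

These forms thus glue to a form $\Theta$ on $\mathbb S$ with $\mathrm d\Theta=\omega^D$ and $\iota_X\Theta=0$. The form $\omega\wedge\Theta$ has top degree and is annihilated by the nowhere vanishing field $X$, so it is zero. By Stokes' theorem,
$$\int_{\mathbb S}\lambda\wedge\omega^D=\int_{\mathbb S}\lambda\wedge\mathrm d\Theta=\int_{\mathbb S}\omega\wedge\Theta=0.$$
But $\lambda\wedge\omega^D$ is a volume form on $\mathbb S$, a contradiction. ∎

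**Remarks.** The proof of Theorem 5.1 uses only the linear identities in Lemma 2.1, and not the nonnegativity of $\mu$. We have not shown that the order $k(d+1)+1$ is optimal. For Schrijver graphs with fixed $d$, the least order at which the bound exceeds $t$ is $\Theta(n^{t-2})$ for $t=3$ and for $t=d+1$ (with $d\ge2$). For $3<t<d+1$, the subgraph $S(2k+t-1,k)$ gives the upper bound $O(n^{t-2})$, and we leave a matching lower bound open.
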